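\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\hE{\hat{\mathbb E}}
\def\hP{\hat{\mathbb P}}
\def\cC{\mathcal C}
\def\cE{\mathcal E}
\def\cF{\mathcal F}
\def\eps{\varepsilon}
\def\hpi{\hat\pi}
\def\CE{\mathrm{CE}}
\def\MSE{\mathrm{MSE}}
\def\KL{\mathrm{KL}}
\def\Var{\mathrm{Var}}
\def\typ{\mathrm{typ}}
\def\rare{\mathrm{rare}}
\def\V{\mathsf V}

\title{An Exponential Query Separation between Cross-Entropy and\\ Squared Loss for Conditional Generation with Continuous Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

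\begin{abstract}
How many evaluations of a trained denoiser does it take to condition a diffusion model on a subpopulation? We study this question for tables with $m$ one-hot columns of cardinality $k$. Conditions fix a constant number $\ell$ of columns, and their probability is known within a factor of two. The answer depends on the training loss. Suppose the time-integrated excess risk is a polylogarithmic factor below $1/m$. With cross-entropy, $\tilde O(mk^{\ell-1})$ queries suffice for a typical condition, whatever the data distribution. With squared loss, every black-box sampler needs $\tilde\Omega(k^{\ell})$ queries in the worst case, provided $m\ge C\log^2k$. Both exponents of $k$ are optimal. For one column and $m=\mathrm{polylog}(k)$ the gap is exponential, and it also occurs between empirical risk minimizers trained on the same data. For a prescribed subpopulation of probability $p$, excess risk a polylogarithmic factor below $p/m$ or smaller, and $m\ge C\log^2(1/p)$, we determine the tradeoff between accuracy and queries under both losses, up to a factor $\tilde O(m)$.
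\end{abstract}

\tableofcontents

\section{Introduction}

A diffusion model for a table is trained once, and is then asked for rows from many subpopulations. Rejection sampling serves such a request at a cost inversely proportional to the frequency of the subpopulation. Bhatt, Gupta, Montanari and Tandon \cite{BGMT} train a continuous diffusion with cross-entropy (CE) loss on categorical columns, and one of their conditioning methods uses its logits to steer sequential Monte Carlo (SMC). Their work suggests three questions:
\begin{itemize}
\item[$(i)$] Does the training loss affect how cheaply a model can be conditioned?
\item[$(ii)$] How accurate must the denoiser be to serve a subpopulation of given frequency?
\item[$(iii)$] The denoiser predicts each column separately. What can be done when the condition involves several columns?
\end{itemize}
The theory in \cite{BGMT} concerns unconditional generation of one categorical variable. There the price of squared loss (MSE) is modest: for two classes, one of probability $p$, the asymptotic variance is inflated by roughly $\sqrt{\log(1/p)}$. We show that in conditional generation the price can be of order $1/p$, up to logarithms.

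We consider arbitrary distributions on $m$ columns with $k$ values each, and conditions on a fixed number $\ell$ of columns. The sampler has black-box access to a denoiser of excess risk $\eps$, and knows the probability of the condition within a factor of two. In the summary below we omit logarithms and a factor $m$, the cost of one trajectory. The lower bounds are worst-case, and require $m\ge C\log^2k$ or $m\ge C\log^2(1/p)$.

\paragraph{Typical conditions.} Let the condition be read off a random row, and let $m\eps$ be polylogarithmically small. Then conditioning costs $k^{\ell-1}$ queries under CE and $k^\ell$ under MSE (Theorem~\ref{thm:typ}). Thus CE makes one column free, however large its cardinality, and it does not make a second one free. MSE at the same accuracy guarantees no gain over rejection sampling.

\paragraph{Rare subpopulations.} Now prescribe a condition of probability $p$, whose rarest value has frequency $p_*$. For $m\eps\ll p$ we find the number of queries as a function of $\eps$ (Theorem~\ref{thm:rare}). When $m$ is polylogarithmic, it is
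\[
1+\frac{\eps\,p_*}{p^2}\quad\text{under CE},\qquad\qquad 1+\frac{\eps}{p^2}\quad\text{under MSE}.
\]
To attain these rates for $\ell\ge2$, we recover the joint posterior of the conditioned columns from their marginals at $2^{\ell-1}$ nearby inputs. This replaces the conditional independence approximation of \cite{BGMT} by an exact identity.

\paragraph{Training.} Small excess CE is a stronger property than small excess MSE, so we also compare the two losses at equal sample size $n$. Take $\ell=1$, $m=\mathrm{polylog}(k)$, and a class of three denoisers that contains the true one. Under CE, polylogarithmically many rows and queries suffice. Under MSE, the number $Q$ of queries must satisfy $nQ\ge k/(C\log^4k)$ (Theorem~\ref{thm:erm}).

\subsection{Further related work}

CE training of continuous diffusions was used in \cite{CDCD}. For parametric families with denoisers tied across noise levels, MSE is asymptotically efficient \cite{CKMM}. That log loss controls small probabilities in relative terms, while squared loss does not, is a theme of \cite{FK} in contextual bandits.

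Posterior sampling with a diffusion model is intractable in general under cryptographic assumptions \cite{GJPPX}. With exact scores, linear tilts can be sampled by shifting the input \cite{MRR}; that paper leaves the effect of score errors open. The closest positive result is \cite{SBW}, which bounds the error of gradient guidance by the excess CE of a classifier. It assumes a smooth classifier and excess CE at most of order $p^2$. For one column, we need no smoothness and our requirement is linear in $p$.

SMC guidance for diffusions was developed in \cite{TDS}. Guarantees for backtracking and SMC with an imperfect value function appear in \cite{Roh,Gol}, in terms of its multiplicative error, $\chi^2$ divergence or coverage. We start from the training loss of the denoiser, and our lower bounds apply to all algorithms. Our sampler is a form of multilevel splitting \cite{KH,GHSZ}, for which one-sided conditions on the importance function appear in \cite{DD}. The change of measure follows \cite{Chen}, and the martingale treatment of discretization is in the spirit of \cite{BDDD}.

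Our hard tables reduce conditioning to inverting a function, as in \cite{GJPPX}. Our hard denoisers suppress weak signals, a device used in \cite{XP} to prove query lower bounds for unconditional sampling.

\section{Setting and metrics}\label{sec:setting}

\subsection{Diffusion and denoisers}

A row $\sigma$ has law $q$ on $\{0,\dots,k-1\}^m$, where $k,m\ge2$. Its embedding is $X=(e_{\sigma_1},\dots,e_{\sigma_m})\in\mathbb R^{mk}$. We index noise by the signal-to-noise ratio, and set
\[
Y_t=tX+B_t,\qquad \pi_{j,c}(t,y)=\P(\sigma_j=c\mid Y_t=y),
\]
where $B$ is an independent Brownian motion. Other Gaussian noise schedules are rescalings and time changes of this one. We use three standard facts \cite{Mon}: $Y_t$ is sufficient for $\sigma$ given the path up to time $t$; posterior probabilities are martingales; and $Y_t-\int_0^t\pi(s,Y_s)\,ds$ is a Brownian motion in the filtration of $Y$.

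A \emph{denoiser} is any measurable map $\hpi(t,y)$ that returns one probability vector $\hpi_j$ per column. Its excess risks are
\[
\cE_\CE=\sum_{j=1}^m\int_0^\infty\E\,\KL(\pi_j\|\hpi_j)\,dt,\qquad
\cE_\MSE=\sum_{j=1}^m\int_0^\infty\E\|\pi_j-\hpi_j\|^2\,dt,
\]
with integrands evaluated at $(t,Y_t)$.

\subsection{Cost of conditioning}

Fix $\ell\le m$ and consider the conditions $\cC_a=\{\sigma_1=a_1,\dots,\sigma_\ell=a_\ell\}$. A \emph{sampler} is a randomized algorithm that receives the parameters of the problem, the vector $a$, and a hint $p$ with $p\le q(\cC_a)\le2p$. It evaluates $\hpi$ at adaptively chosen points and returns a row. Its \emph{error} is the total variation distance between the law of this row and $q(\,\cdot\mid\cC_a)$. Fix $\eps>0$ and $\delta\in(0,1/4]$.

{\bf Typical conditions.} The \emph{typical error} is the average of the error over $a$, with weights $q(\cC_a)$. Let $Q_\CE^\typ$ be the least $Q\ge1$ such that some sampler with at most $Q$ queries has typical error at most $\delta$ for every $q$, all valid hints, and every denoiser with $\cE_\CE\le\eps$.

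{\bf Rare subpopulations.} Let $0<p\le1/4$ and $p\le p_*\le1$, with $p_*=p$ if $\ell=1$. Define $Q_\CE^\rare$ in the same way, but require error at most $\delta$ whenever
\[
p\le q(\cC_a)\le2p,\qquad q(\sigma_1=a_1)\le2p_*.
\]
The columns can be ordered so that $a_1$ is the rarest of the prescribed values.

The quantities $Q_\MSE^\typ$ and $Q_\MSE^\rare$ are defined likewise. Throughout, $C$ denotes a sufficiently large constant that depends only on $\ell$. We set $\Lambda=\delta^{-1}\log(mk/\delta)$ for typical conditions and $\Lambda=\delta^{-1}\log(mk/(\delta p))$ for rare ones. We write $x\lesssim y$ for $x\le\Lambda^Cy$.

\section{Conditional generation}\label{sec:alg}

\subsection{Splitting}

The sampler uses a grid $0=t_0<\dots<t_N$ with $N\lesssim m$, and $K\lesssim1$ initial particles. These are specified in Appendix~\ref{app:par}. It also uses \emph{guides} $\psi_i:\mathbb R^{mk}\to[0,1]$.
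\begin{enumerate}
\item Start $K$ particles at the origin, each with level $\Psi_0=p$ and weight $1/K$.
\item For $i=1,\dots,N$, move each particle independently by
\[
Y_{t_i}=Y_{t_{i-1}}+(t_i-t_{i-1})\,\hpi(t_{i-1},Y_{t_{i-1}})+\mathsf N\big(0,(t_i-t_{i-1})I\big),
\]
omitting the drift when $i=1$. Let $\Psi_i$ be the first of $\Psi_{i-1},2\Psi_{i-1},4\Psi_{i-1},\dots$ that is at least $\psi_i(Y_{t_i})$. Replace the particle by $\Psi_i/\Psi_{i-1}$ copies of weight $p/(K\Psi_i)$.
\item Decode each particle to a row $\hat\sigma$ by taking the largest coordinate in each column. Among the rows in $\cC_a$, return one with probability proportional to its weight. If there is none, return any row.
\end{enumerate}
The ideal guide is $h(t,y)=\P(\sigma\in\cC_a\mid Y_t=y)$. We do not need to approximate it in ratio. The output is accurate when the guide seldom falls below $h$, and the cost is governed by the size of the guide (Proposition~\ref{prop:split}).

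\subsection{Guides}

Write $x_j=\pi_{j,a_j}$ and $\hat x_j=\hpi_{j,a_j}$, suppressing time. Since $h\le x_1$, a first choice is the \emph{one-column guide}
\begin{equation}\label{eq:one}
\psi=\min(1,2\hat x_1)\quad(\CE),\qquad\qquad\psi=\min(1,\hat x_1+\eta_1)\quad(\MSE).
\end{equation}
Under CE a factor of two is enough of a safety margin. Under MSE we need an additive margin $\eta_1$, which is paid on every trajectory.

The following identity brings in the other columns. Fix $\xi>0$ and put $\gamma=e^\xi-1$. For $S\subseteq\{2,\dots,\ell\}$, let $y^S$ be $y$ with $\xi$ added to the coordinates $(j,a_j)$, $j\in S$.

\begin{lemma}\label{lem:id}
Let $H_S(y)=\prod_{j\in S}\big(1+\gamma x_j(y^{\{i\in S:\,i<j\}})\big)$. Then
\begin{equation}\label{eq:id}
h(y)=\gamma^{1-\ell}\sum_{S\subseteq\{2,\dots,\ell\}}(-1)^{\ell-1-|S|}H_S(y)\,x_1(y^S).
\end{equation}
\end{lemma}
\begin{proof}
Let $z_j=\mathbf 1\{\sigma_j=a_j\}$. The posterior at $y^S$ is the posterior at $y$ reweighted by $w_S=\prod_{j\in S}(1+\gamma z_j)$. Adding the elements of $S$ one at a time gives $\E[w_S\mid y]=H_S(y)$, and therefore $\E[z_1w_S\mid y]=H_S(y)x_1(y^S)$. Finally, $\sum_S(-1)^{\ell-1-|S|}w_S=\gamma^{\ell-1}z_2\cdots z_\ell$.
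\end{proof}

Let $\hat h$ be the right side of \eqref{eq:id} computed from $\hpi$. The \emph{joint guide} is
\begin{equation}\label{eq:joint}
\psi=\hat h+\eta v\ \text{ clipped to }[0,1],\qquad v=\hat x_1\ \ (\CE),\qquad v=1\ \ (\MSE).
\end{equation}
The shift $\xi$ must be small compared with the noise, because $\hpi$ is only accurate on typical inputs. This is the source of the factor $m^\ell$ in Theorem~\ref{thm:rare}, and the lower bound there shows that this factor is real.

\section{Query complexity}\label{sec:results}

\subsection{Typical conditions}

\begin{theorem}[CE makes exactly one column free]\label{thm:typ}
\leavevmode
\begin{itemize}
\item[$(a)$] If $m\eps\le\Lambda^{-C}$, then
\[
Q_\CE^\typ\lesssim mk^{\ell-1},\qquad Q_\MSE^\typ\lesssim mk^{\ell-1}(1+m\eps k).
\]
\item[$(b)$] If $m\eps\le1$ and $m\ge C\log^2k$, then
\[
Q_\CE^\typ\gtrsim m\eps\,k^{\ell-1},\qquad Q_\MSE^\typ\gtrsim m\eps\,k^{\ell}.
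\]
\item[$(c)$] If $m\eps\ge C\log^4k$ and $m\ge C\log^2k$, then $Q_\CE^\typ\ge k^\ell/C$.
\end{itemize}
\end{theorem}

Part $(a)$ does not ask $\eps$ to be small compared with the frequencies of the conditions. Part $(c)$ shows that its hypothesis is needed, up to logarithms, when $k$ is large compared with $m$. For $\ell=1$, fixed $\delta$, $m\asymp\log^2k$ and $\eps=\Lambda^{-C}/m$, we obtain
\[
Q_\CE^\typ\le\mathrm{polylog}(k),\qquad Q_\MSE^\typ\ge k/\mathrm{polylog}(k).
\]

Here is the reason for the gap. On a trajectory that ends at the value $a_1$, the posterior $x_1$ climbs from about $1/k$ to $1$. A sampler beats rejection by following the early part of this climb. Erasing all posterior probabilities below $\eta$ costs only $O(\eta)$ in squared loss, since
\[
\sum_c\pi_{1,c}^2\,\mathbf 1\{\pi_{1,c}\le\eta\}\le\eta.
\]
After the erasure, each query concerns at most $1/\eta$ of the $k$ values. CE instead weights the relative error of each probability by that probability, so the early part of the climb counts as much as the late part.

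\subsection{Rare subpopulations}

\begin{theorem}[Accuracy versus queries]\label{thm:rare}
Assume $m\eps\le p\,\Lambda^{-C}$, and set
\[
\Gamma_\CE=1+\frac{p_*}{p}\min\Big\{1,\frac{m^\ell\eps}{p}\Big\},\qquad
\Gamma_\MSE=1+\min\Big\{\frac{p_*}{p},\frac{m^\ell\eps}{p^2}\Big\}+\frac{m\eps}{p^2}.
\]
For each of the two losses, $Q^\rare\lesssim m\,\Gamma$. If moreover $m\ge C\log^2(1/p)$, then $Q^\rare\gtrsim\Gamma$.
\end{theorem}

Take $m$ polylogarithmic and ignore logarithms. A rare value can be served at no extra cost once $\eps\ll p$ under CE, while MSE requires $\eps$ of order $p^2$. A rare combination of common values requires $\eps$ of order $p^2$ under either loss.

For binary variables, \cite[Theorem 2]{BGMT} classifies Fisher-consistent losses by the exponential rate $\alpha\in[2,4]$ at which their curvature decays in the logit. CE has $\alpha=2$ and MSE has $\alpha=4$. Every loss with $\alpha>2$ behaves like MSE here.

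\begin{corollary}[Other losses]\label{cor:loss}
Let $k=2$, $\ell=1$, $\eps\le p$ and $m\ge C\log^2(1/p)$. Consider a loss whose excess, for predicting probability $\hat x$ when the truth is $x$, is at most $A_0|x-\hat x|^{1+\tau}$ for some $\tau\in(0,1]$. Define $Q^\rare$ using its excess risk. Then, for some $C'=C'(A_0,\tau)$,
\[
Q^\rare\ge\frac{(\eps/p)^{1/\tau}}{C'\,p\,\log^{4/\tau}(1/p)}.
\]
The losses of \cite[Theorem 2]{BGMT} with $\alpha>2$ satisfy the hypothesis for every $0<\tau<\alpha/2-1$.
\end{corollary}

In particular, for $m=\mathrm{polylog}(1/p)$ and $\eps=p/\mathrm{polylog}(1/p)$, all these losses need $1/p$ queries up to logarithms.

\subsection{Comparing the losses at equal sample size}

As in \cite{BGMT}, the training set consists of $n$ independent triples $(t,\sigma,Y_t)$. We take $t$ uniform on $[0,T]$, where $T=C\log(mk/\delta)$. The denoiser minimizes, over a finite class $\cF$, the empirical average of $-\sum_j\log\hpi_{j,\sigma_j}$ or of $\|X-\hpi\|^2$. The sampler queries the minimizer, and sees neither $\cF$ nor the training set. Errors are averaged over the training set.

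\begin{theorem}\label{thm:erm}
Let $\ell=1$.
\begin{itemize}
\item[$(a)$] There is a sampler with $Q\lesssim m$ queries that has typical error at most $\delta$ on the CE minimizer, for every $q$, every finite $\cF\ni\pi$, and every $n\ge\Lambda^Cm^2\log(2|\cF|)$.
\item[$(b)$] Let $m\ge C\log^2k$ and $n\ge CT$. Suppose a sampler with $Q\ge1$ queries has typical error at most $1/4$ on the MSE minimizer, for every $q$ and every $\cF\ni\pi$ with $|\cF|=3$. Then $nQ\ge k/(C\log^4k)$.
\end{itemize}
\end{theorem}

The upper bounds are proved in Appendix~\ref{app:upper}, the lower bounds in Appendix~\ref{app:lower}, and Theorem~\ref{thm:erm} in Appendix~\ref{app:erm}. The denoisers in the lower bounds are smooth, and the bounds persist if a query also returns all derivatives. They therefore cover gradient-based guidance.

\section{Discussion and limitations}

Our results give a computational reason to train categorical columns with CE, and the guaranteed benefit grows with the cardinality of the column. They also locate the limit of this benefit: per-column training does not guarantee cheap conditioning on several columns. This is an argument for train-time conditioning, which \cite{BGMT} also uses.

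Our upper and lower bounds differ by the factor $m$ spent on one trajectory, which we did not optimize. For typical conditions with $\ell\ge2$, we have not determined the full dependence on $\eps$. The lower bounds are worst-case: Theorem~\ref{thm:erm} shows that MSE training can select a hard denoiser, but not that neural networks do so. Finally, we analyze a stochastic splitting sampler, which differs from the SMC implementation in \cite{BGMT}, and we do not treat range or linear conditions on numerical columns.

\begin{thebibliography}{99}\small
\bibitem{BDDD} J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.
\bibitem{BGMT} A. Bhatt, M. Gupta, A. Montanari, P. Tandon. DiffLTM: Continuous diffusions large tabular models for conditional generation. arXiv:2610.30472.
\bibitem{Chen} S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. Zhang. Sampling is as easy as learning the score. ICLR, 2023.
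\bibitem{CKMM} S. Chewi, A. Kalavasis, A. Mehrotra, O. Montasser. DDPM score matching and distribution learning. arXiv:2504.05161.
\bibitem{DD} T. Dean, P. Dupuis. Splitting for rare event simulation: a large deviation approach to design and analysis. Stochastic Process. Appl. 119, 2009.
\bibitem{CDCD} S. Dieleman et al. Continuous diffusion for categorical data. arXiv:2211.15089.
\bibitem{FK} D. Foster, A. Krishnamurthy. Efficient first-order contextual bandits: prediction, allocation, and triangular discrimination. NeurIPS, 2021.
\bibitem{GHSZ} P. Glasserman, P. Heidelberger, P. Shahabuddin, T. Zajic. Multilevel splitting for estimating rare event probabilities. Oper. Res. 47, 1999.
\bibitem{Gol} N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. Foster, A. Krishnamurthy. Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887.
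\bibitem{GJPPX} S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. ICML, 2024.
\bibitem{KH} H. Kahn, T. Harris. Estimation of particle transmission by random sampling. Nat. Bur. Standards Appl. Math. Ser. 12, 1951.
\bibitem{MRR} A. Moitra, A. Risteski, D. Rohatgi. Steering diffusion models with quadratic rewards: a fine-grained analysis. arXiv:2602.16570.
\bibitem{Mon} A. Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690.
\bibitem{Roh} D. Rohatgi et al. Taming imperfect process verifiers: a sampling perspective on backtracking. Preprint, 2025.
\bibitem{SBW} S. Sahu, A. Banerjee, Y. Wu. Provably reliable classifier guidance via cross-entropy control. arXiv:2601.21200.
\bibitem{TDS} L. Wu, B. Trippe, C. Naesseth, D. Blei, J. Cunningham. Practical and asymptotically exact conditional sampling in diffusion models. NeurIPS, 2023.
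\bibitem{XP} Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.
\end{thebibliography}

\appendix

\section{Upper bounds: Proofs for Section~\ref{sec:results}}\label{app:upper}

We first compare the discretized process with the true one, in a way that is accurate on rare events. We then analyze splitting with a general guide, and finally insert the guides of Section~\ref{sec:alg}. It suffices to obtain error $C\delta$. It also suffices to bound the expected number of queries, since aborting at $1/\delta$ times that bound adds at most $\delta$ to the error.

\subsection{Parameters}\label{app:par}

Let $p_0=\delta k^{-\ell}$ for Theorem~\ref{thm:typ} and $p_0=p$ for Theorem~\ref{thm:rare}. Set
\[
L=C_0\log\frac{mk}{\delta p_0},\quad \Delta=\frac{\delta^2}{600mL^2},\quad N=\Big\lceil\frac{4L}{\Delta}\Big\rceil,\quad K=\Big\lceil\frac L{\delta^2}\Big\rceil,\quad\beta=Nmk\,e^{-L}.
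\]
Since $N$ and $1/\Delta$ are polynomial in $m,L,1/\delta$, we can choose $C_0=C_0(\ell)$ so that
\begin{equation}\label{eq:beta}
\beta\,(L/\Delta)^\ell\le\delta p_0^2.
\end{equation}
The grid is $t_i=U+i\Delta$ for $1\le i\le N$, with $U$ uniform on $[0,\Delta]$. Thus $4L\le t_N\le5L$.

Let $d_{j,c}=|\sqrt{\hpi_{j,c}}-\sqrt{\pi_{j,c}}|$ for CE, and $d_{j,c}=|\hpi_{j,c}-\pi_{j,c}|$ for MSE. Put $e(t)=\E\sum_{j,c}d_{j,c}(t,Y_t)^2$. The only property of $\hpi$ that we use is
\begin{equation}\label{eq:hell}
\int_0^{5L}e(t)\,dt\le\eps.
\end{equation}
For CE this holds because squared Hellinger distance is at most KL divergence. By Markov's inequality, $\sum_{i=1}^Ne(t_i)\le\eps/(\delta\Delta)$ with probability at least $1-\delta$ over $U$. We fix such a $U$ and set
\[
\bar\eps=\frac{\eps}{\delta\Delta}+\beta.
\]
We will use two standard inequalities. A continuous martingale $M$ started at zero satisfies
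\begin{equation}\label{eq:bern}
\P\big(\sup|M|\ge x,\ \langle M\rangle\le V\big)\le2e^{-x^2/(2V)}.
\end{equation}
A $[0,1]$-valued martingale with mean $\mu>0$ satisfies
\begin{equation}\label{eq:doob}
\E\max_iM_i\le\int_0^1\min(1,\mu/x)\,dx=\mu\,(1+\log(1/\mu)).
\end{equation}

\subsection{Change of measure}

Let $\P$ be the law of $(\sigma,Y)$ on $[0,t_N]$. Let $\hP$ be the law of one particle without splitting, interpolated as a Brownian motion with piecewise constant drift. Both drifts are bounded, so Girsanov's theorem gives a continuous likelihood ratio process $Z_t$ of $\hP$ with respect to the path law under $\P$. Let $G=\{|\log Z_t|<\delta\text{ for all }t\le t_N\}$.

\begin{lemma}\label{lem:G}
$\P(G^c)+\hP(G^c)\le\rho:=C(\eps L\delta^{-3}+\beta)$.
\end{lemma}
\begin{proof}
Stopping when $|\log Z|$ first equals $\delta$ gives $\hP(G^c)\le e^\delta\P(G^c)$. Under $\P$ we have $\log Z=M-\langle M\rangle/2$, where $\langle M\rangle$ is the integrated squared difference of the drifts. With $V=\delta^2/(8L)$, \eqref{eq:bern} gives
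\[
\P(G^c)\le2e^{-L}+\P(\langle M\rangle_{t_N}>V).
\]
Writing $\pi(t)$ for $\pi(t,Y_t)$, and similarly for $\hpi$, we have
\begin{align}
\langle M\rangle_{t_N}&\le2\Delta\sum_{i=1}^{N-1}\|\hpi(t_i)-\pi(t_i)\|^2+2m\Delta+2\Delta\sum_{j=1}^mA_j,\label{eq:qv}\\
A_j&=\frac1\Delta\int_0^\Delta\sum_{i=1}^{N-1}\|\pi_j(t_i+s)-\pi_j(t_i)\|^2\,ds.\notag
\end{align}
Since $|\hpi_{j,c}-\pi_{j,c}|\le2d_{j,c}$, the first term in \eqref{eq:qv} has mean at most $8\eps/\delta$. It exceeds $V/2$ with probability at most $128\eps L\delta^{-3}$.

To bound $A_j$, consider any finite martingale $(P_n)$ in the Euclidean unit ball. Let $A=\sum_n\|P_n-P_{n-1}\|^2$ and $\zeta_n=-\langle P_{n-1},P_n-P_{n-1}\rangle$. Expanding $\|P_n\|^2$ gives $A\le1+2\sum_n\zeta_n$. Also $|\zeta_n|\le\|P_n-P_{n-1}\|\le2$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
\[
1=\E\prod_n(1+\zeta_n/4)\ge\E\exp\Big(\frac{A-1}8-\frac A{16}\Big).
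\]
Hence $\E e^{A/16}\le2$, and Jensen's inequality in $s$ gives $\E e^{A_j/16}\le2$. Outside an event of probability $2me^{-L}$, all the $A_j$ are therefore at most $16L$. The last two terms of \eqref{eq:qv} then total at most $34mL\Delta\le V/2$.
\end{proof}

\subsection{Splitting with a general guide}

Fix a condition $\cC$ with hint $p\ge p_0$. Write $h_i=h(t_i,Y_{t_i})$, $\psi_i=\psi_i(Y_{t_i})$ and $\hat\cC=\{\hat\sigma\in\cC\}$. Define
\[
\mathsf D=\sum_{i=1}^N\E(h_i-\psi_i)_+,\qquad\mathsf B=\P(\hat\cC\setminus G)+\hP(\hat\cC\setminus G).
\]

\begin{proposition}\label{prop:split}
The error of the splitting sampler is at most $C\delta+C(\mathsf D+\mathsf B)/p$. The expected number of particles at each step is at most $K(1+2\hE[\max_i\psi_i]/p)$.
\end{proposition}
\begin{proof}
Splitting preserves weight. By induction, the weighted sum of a bounded function of the path over the particles at step $i$ is thus unbiased for its $\hP$-expectation. In particular, the expected number of particles is $K\hE\Psi_i/p$. The second claim follows from $\Psi_i\le p+2\max_{i'}\psi_{i'}$.

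\emph{Good paths.} Let $A$ be the set of paths in $\hat\cC\cap G$ such that $h_N\ge1/2$ and $h_i\le4\Psi_{i-1}$ for all $1\le i\le N$. We make three estimates.
\begin{itemize}
\item A union bound gives $\P(\hat\sigma\ne\sigma)\le mke^{-t_N/4}\le\beta$. By optimality of the Bayes test, also $\P(\sigma\in\cC,\,h_N<1/2)\le\beta$.
\item We have $\log h(t,Y_t)=\log h_0+M'_t-\langle M'\rangle_t/2$, where $\langle M'\rangle$ grows at rate
\[
\big\|\E[X\mid Y_t,\cC]-\E[X\mid Y_t]\big\|^2\le2m.
\]
Steps have length at most $2\Delta$, so \eqref{eq:bern} gives $\sum_i\P(h_i>2h_{i-1})\le2Ne^{-L}\le\beta$.
\item We have $\sum_i\P(\sigma\in\cC,\,h_i>2\psi_i)=\sum_i\E[h_i;\,h_i>2\psi_i]\le2\mathsf D$.
\end{itemize}
Since $h_0\le2\Psi_0$ and $\psi_i\le\Psi_i$, these imply $\P(\{\sigma\in\cC\}\setminus A)\le3\beta+\mathsf B+2\mathsf D$. Put $\mathsf R=\delta p+\mathsf B+\mathsf D$. On $G$ the likelihood ratio lies in $[e^{-\delta},e^\delta]$, and $\beta\le\delta p$. Hence, for every set $E$ of rows,
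\begin{equation}\label{eq:good}
\hP(A)\le6p,\qquad\hP(\hat\cC\setminus A)\le C\mathsf R,\qquad\big|\hP(A,\hat\sigma\in E)-q(\cC\cap E)\big|\le C\mathsf R.
\end{equation}

\emph{Variance.} Let $W_A$ be the total final weight of the particles whose path is in $A$. Let $\mathcal G_i$ be generated by the path up to $t_i$, and put $u_i=\hP(A\mid\mathcal G_i)$. If $i\ge1$ and $u_i>0$, then $|\log Z_{t_i}|\le\delta$ and $h_i\le4\Psi_{i-1}$. Since $\mathbf 1_A\le2h_N$, we get
\[
u_i\le e^{2\delta}\,\P(A\mid\mathcal G_i)\le2e^{2\delta}h_i\le16\Psi_{i-1}.
\]
The weighted sums of $u_i$ over the particles form a martingale from $\hP(A)$ to $W_A$, and the particles move independently. Summing by parts,
\[
\Var(W_A)=\frac pK\,\hE\sum_{i=1}^N\frac{u_i^2-u_{i-1}^2}{\Psi_{i-1}}
\le\frac{16p}K\,\hE\Big[u_N+\sum_{i=1}^{N-1}u_i\mathbf 1\{\Psi_i>\Psi_{i-1}\}\Big].
\]
In the last expectation each $u_i$ can be replaced by $\mathbf 1_A$. The level increases at most $1+\log_2(1/p)$ times. Thus $\Var(W_A)\le CLp\,\hP(A)/K\le C\delta^2p^2$.

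\emph{Output.} Let $W$ be the total weight in $\hat\cC$, and $W_E$ the weight in $A\cap\{\hat\sigma\in E\}$. By \eqref{eq:good} and the variance bound, $\E|W-q(\cC)|\le C\mathsf R$. With the convention $0/0=0$, the output lies in $E$ with probability at least
\[
\E\frac{W_E}W\ge\frac{\E W_E-\E|W-q(\cC)|}{q(\cC)}\ge q(E\mid\cC)-\frac{C\mathsf R}p.\qedhere
\]
\end{proof}

A particle makes at most $2^{\ell-1}$ queries per step. The expected number of queries is therefore
\begin{equation}\label{eq:cost}
\lesssim m\big(1+\hE[\max_i\psi_i]/p\big).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:typ}$(a)$}

Conditions with $p<p_0$ have total probability at most $2\delta$, and we give up on them. For the others we use the one-column guide \eqref{eq:one}, with $\eta_1=\bar\eps/\delta$. The hypothesis and \eqref{eq:beta} give $\bar\eps\le2\delta$ and $N\rho\le C\delta$. The inequalities
\begin{equation}\label{eq:elem}
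\pi_{1,c}\le2\hpi_{1,c}+2d_{1,c}^2\quad(\CE),\qquad\pi_{1,c}\le\hpi_{1,c}+\eta_1+d_{1,c}^2/\eta_1\quad(\MSE)
\end{equation}
hold, and they remain true with $\pi$ and $\hpi$ exchanged.

The conditions with $a_1=c$ share one guide $\psi$, and their posteriors sum to $\pi_{1,c}$. The function $x\mapsto(x-\psi)_+$ is superadditive on $[0,\infty)$, so \eqref{eq:elem} gives $\sum_a\mathsf D_a\le C\delta$. The events $\hat\cC_a$ are disjoint, so $\sum_a\mathsf B_a\le\rho$. Since $q(\cC_a)/p\le2$, the typical error is at most $C\delta$.

For the cost, we bound $\sum_c\max_i\hpi_{1,c}(t_i)$ by $N$ outside $G$. This gives
\[
\sum_c\hE\max_i\hpi_{1,c}(t_i)\le2\sum_c\E\max_i\hpi_{1,c}(t_i)+N\rho.
\]
By \eqref{eq:elem} and \eqref{eq:doob}, the right side is at most $C\log k$ for CE, and at most $C(\log k+k\eta_1)$ for MSE. Moreover $k\eta_1\lesssim1+m\eps k$. Each value $c$ belongs to $k^{\ell-1}$ conditions, so averaging \eqref{eq:cost} with weights $q(\cC_a)$ proves the claim. \qed

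\begin{remark}[Learned embeddings]
The CE bound also holds for arbitrary unit-norm embeddings, with constants depending on the smallest distance $d_0$ between two values of a column. One uses the predicted mean embedding as the drift, and decodes by the largest inner product. The squared drift error in column $j$ is at most $\|\hpi_j-\pi_j\|_1^2\le4\sum_cd_{j,c}^2$, and the true mean is still a martingale in the unit ball. The rate of $\langle M'\rangle$ becomes at most $4m$, and the horizon $4L$ becomes $8L/d_0^2$. The rest of the proof is unchanged.
\end{remark}

\subsection{Proof of the upper bound in Theorem~\ref{thm:rare}}

Now $\bar\eps\le2\delta p$ and $\mathsf B\le\rho\le C\delta p$. Put $\mathsf S=\E\max_i\psi_i$, so that $\hE\max_i\psi_i\le2\mathsf S+\rho$. We need a guide with $\mathsf D\le C\delta p$ and $\mathsf S\lesssim p\,\Gamma$.

\emph{One-column guide.} Take $\eta_1=\bar\eps/(\delta p)\lesssim p+m\eps/p$. By \eqref{eq:elem} and \eqref{eq:doob}, $\mathsf D\le C\delta p$ and
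\begin{equation}\label{eq:S1}
\mathsf S\le2\E\max_i\hat x_1\lesssim p_*\quad(\CE),\qquad\mathsf S\lesssim p_*+m\eps/p\quad(\MSE).
\end{equation}

\emph{Joint guide.} Take $\xi^2=\Delta/(8\ell L)$, so that $\xi\le\gamma\le1$. Given $X$, the log-likelihood ratio of $Y_{t_i}^S$ to $Y_{t_i}$ has law $\mathsf N(s/2,s)$ under the former, with $s\le\ell\xi^2/t_i\le1/(8L)$. It exceeds $1$ with probability at most $e^{-L}$. Hence every $\varphi$ with values in $[0,1]$ satisfies
\[
\E\varphi(Y_{t_i}^S)\le3\,\E\varphi(Y_{t_i})+e^{-L}.
\]
Setting $D_i=\max_{S,\,j\le\ell}d_{j,a_j}(t_i,Y_{t_i}^S)$, we obtain $\sum_i\E D_i^2\le C\bar\eps$.

Fix $i$ and drop it from the notation. Both $H_S$ and its estimate are at most $2^\ell$, and they differ by at most $CD$. Since $1\le w_S\le2^\ell$, we have $x_1(y^S)\le2^\ell x_1(y)$. For CE we also have
\[
|\hat x_1(y^S)-x_1(y^S)|\le2\sqrt{x_1(y^S)}\,D+D^2,\qquad\sqrt{x_1(y)}\le\sqrt{\hat x_1(y)}+D.
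\]
With $v$ as in \eqref{eq:joint} and $J=C\gamma^{1-\ell}$, Lemma~\ref{lem:id} gives, for either loss and any $\eta\in(0,1]$,
\[
|\hat h-h|\le J(\sqrt v\,D+D^2)\le\eta v+2J^2D^2/\eta.
\]
The joint guide thus satisfies
\[
h-2J^2D^2/\eta\le\psi\le h+2\eta v+2J^2D^2/\eta.
\]
Choose $\eta=J^2\bar\eps/(\delta p)$. Since $J^2\le C(L/\Delta)^{\ell-1}$, \eqref{eq:beta} gives $\eta\lesssim p+m^\ell\eps/p$. If $\eta\le1$, then $\mathsf D\le C\delta p$. By \eqref{eq:doob} and \eqref{eq:S1}, we then have $\mathsf S\lesssim p+\eta p_*$ for CE, and $\mathsf S\lesssim p+\eta$ for MSE.

Use the joint guide if $\eta\le1$ under CE, or if $\eta\le p_*$ under MSE. Otherwise use the one-column guide. In every case $\mathsf S\lesssim p\,\Gamma$. \qed

\section{Lower bounds: Proofs for Section~\ref{sec:results}}\label{app:lower}

All the lower bounds come from one construction. Most columns repeat a key, which is therefore decided very early in the diffusion. The conditioned columns depend on the key in a random way. The denoiser reveals this dependence only for keys that are already likely.

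\subsection{Tables with a hidden key}

Call the first $\ell$ columns the \emph{payload}. Let $\V$ be a random probability law on payloads, with mean $\nu$. Let $\mathcal A$ be a set of conditions and $\theta\in(0,1/4]$. Assume that, for each $\cC\in\mathcal A$, the variable $\V(\cC)$ equals $\nu(\cC)/\theta>0$ with probability $\theta$ and is zero otherwise. Put $b=\lceil\log_2(160|\mathcal A|/\theta)\rceil$ and assume $m\ge Cb^2$.

Draw independent copies $\nu_s$ of $\V$, one for each key $s\in\{0,1\}^b$. A row of the random table $q$ has a uniform key $s$ and a payload drawn from $\nu_s$. Each bit of $s$ is written in $r=\lfloor(m-\ell)/b\rfloor\ge m/(2b)$ columns. Any remaining columns are constant.

Let $g_s(t,y)$ be the posterior probability of $s$ given the noisy key columns alone. Fix $\eta\in[\theta,1/4]$ and a smooth $\phi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put
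\[
\tilde g_s=g_s\,\phi(g_s/\eta)\le2\eta,\qquad\bar g=\sum_s\tilde g_s.
\]
For a payload law $\mu$, let $f^\mu$ be the density of the noisy payload at time $t$. Let $f^\mu_{j,c}$ be its joint density with the event $\{\sigma_j=c\}$. The true denoiser is $\pi_{j,c}=F_{j,c}/F$, where
\[
F=\sum_sg_sf^{\nu_s},\qquad
F_{j,c}=\begin{cases}\sum_sg_sf^{\nu_s}_{j,c}&\text{in a payload column},\\[2pt]\sum_{s:\,\sigma_j=c}g_sf^{\nu_s}&\text{in any other column}.\end{cases}
\]
Define $\hat F$ and $\hat F_{j,c}$ by replacing $g_s\nu_s$ with $(g_s-\tilde g_s)\nu_s+\tilde g_s\nu$. The hard denoiser is $\hpi_{j,c}=\hat F_{j,c}/\hat F$. Its error is controlled by
\[
\chi_0=\int\frac{\Var(f^\V)}{f^\nu},\qquad
\chi_j^\CE=\sum_c\int\frac{\Var(f^\V_{j,c})}{f^\nu_{j,c}},\qquad
\chi_j^\MSE=\sum_c\int\frac{\Var(f^\V_{j,c})}{f^\nu},
\]
where $1\le j\le\ell$, the integrals are over the noisy payload, and $0/0=0$.

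\begin{proposition}\label{prop:key}
With probabilities and expectations taken over the random table, the following hold.
\begin{itemize}
\item[$(a)$] With probability at least $0.9$, $q(\cC)/\nu(\cC)\in[3/4,5/4]$ for all $\cC\in\mathcal A$.
\item[$(b)$] Let $\cC\in\mathcal A$. An algorithm that makes $Q\ge1$ queries to $\hpi$ and its derivatives, and has no other information on $q$, returns a row of $\cC\cap\operatorname{supp}q$ with probability at most $2\theta Q/\eta$.
\item[$(c)$] Fix a loss. Suppose $\chi_0\le C\kappa\,t^ue^{2\ell t}$ and $\chi_j\le C\kappa\,t^{u-1}e^{2\ell t}$ for all $t$ and $j$, where $1\le u\le\ell$. Then $\E\cE\le C\eta\kappa\,b^{2u+2}m^{-u}$.
\end{itemize}
\end{proposition}
\begin{proof}
$(a)$ The ratio has mean $1$ and variance at most $2^{-b}/\theta$. Apply Chebyshev's inequality and a union bound.

$(b)$ Near a point $(t,y)$, the denoiser depends only on those $\nu_s$ with $g_s(t,y)\ge\eta$. There are at most $1/\eta$ such keys, and they are determined by $(t,y)$. So the algorithm can be simulated, and its output checked, by adaptively reading at most $Q/\eta+1$ of the $\nu_s$. Success requires that one of them gives positive mass to $\cC$. Each new one does so with probability $\theta$.

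$(c)$ If $\max_sg_s\ge1/2$, the maximizing key has $\tilde g_s=0$. Hence $\bar g\le2(1-\max_sg_s)$ always. A key bit is decoded wrongly with probability at most $e^{-rt/4}/2$, so $\E\bar g\le be^{-rt/4}$. Using $\min(x,y)\le x^{1-1/b}y^{1/b}$ and $\eta\ge2^{-b}$, we get
\begin{equation}\label{eq:decay}
\E\bar g\le2e^{-mt/(8b^2)},\qquad\E\min(2\eta,\bar g)\le6\eta\,e^{-mt/(8b^2)}.
\end{equation}

Let $R=F-\hat F$, and let $R_j$ be the vector with entries $R_{j,c}=F_{j,c}-\hat F_{j,c}$. Then
\begin{equation}\label{eq:div}
F\,\KL(\pi_j\|\hpi_j)\le\sum_c\frac{R_{j,c}^2}{\hat F_{j,c}},\qquad
F\,\|\pi_j-\hpi_j\|^2\le\frac{2\|R_j\|^2+2R^2}{\hat F}.
\end{equation}
The first bound follows from $1-1/x\le\log x\le x-1$. For the second, multiply the norms of $F(\pi_j-\hpi_j)=R_j-R\hpi_j$ and $\hat F(\pi_j-\hpi_j)=R_j-R\pi_j$.

Fix $(t,y)$. By independence of the $\nu_s$,
\[
\E R^2=\sum_s\tilde g_s^2\,\Var(f^\V)\le\min(2\eta,\bar g)\,\bar g\,\Var(f^\V),\qquad\text{while}\qquad\hat F\ge\bar g\,f^\nu.
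\]
The same two bounds hold for $R_{j,c}$ and $\hat F_{j,c}$. In a payload column, $f$ is replaced by $f_{j,c}$. In any other column, the factor $\bar g$ outside the minimum is replaced by $\sum_{s:\,\sigma_j=c}\tilde g_s$.

Now $F$ is the conditional density of the noisy payload given the other noisy columns. Integrate \eqref{eq:div}, using $\|\pi_j-\hpi_j\|^2\le2\KL(\pi_j\|\hpi_j)$ outside the payload. This gives
\[
\E\cE\le C\int_0^\infty\E\min(2\eta,\bar g)\Big(m\chi_0+\sum_{j\le\ell}\chi_j\Big)dt
\le C\eta\kappa\int_0^\infty(mt^u+t^{u-1})\,e^{-mt/(16b^2)}\,dt,
\]
by \eqref{eq:decay} and $m\ge32\ell b^2$. Evaluating the integral proves $(c)$.
\end{proof}

\subsection{From the construction to query bounds}

For typical conditions, $\mathcal A$ will contain all $k^\ell$ conditions and $\nu$ will be uniform. For rare subpopulations, $\mathcal A$ will contain one condition, with $\nu(\cC)=4p/3$. In both cases we give the sampler the hint $3\nu(\cC)/4$.

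Suppose $\E\cE\le\eps/10$. With probability at least $0.8$, both $\cE\le\eps$ and the event in $(a)$ hold, so the instance is admissible. On such an instance, for $\cC$ uniform in $\mathcal A$, a correct sampler lands in $\cC\cap\operatorname{supp}q$ with probability at least $(3/4)/(5/4)$. Part $(b)$ then gives
\begin{equation}\label{eq:Q}
Q\ge\frac{\eta}{5\theta}.
\end{equation}
Taking the largest $\eta\le1/4$ that $(c)$ allows, we obtain
\begin{equation}\label{eq:master}
Q\ge\frac1{Cb^{2u+2}\,\theta}\min\Big\{1,\frac{m^u\eps}\kappa\Big\}.
\end{equation}
If the required $\eta$ is below $\theta$, and in particular if $\theta>1/4$, these bounds hold trivially because $Q\ge1$.

\subsection{Proof of Theorem~\ref{thm:typ}$(b)$ and $(c)$}

Embedded payloads are at squared distance at most $2\ell$. By joint convexity, any two laws of the noisy payload thus have $\chi^2$ divergence at most $e^{2\ell t}-1$. In particular $\chi_0\le2\ell t\,e^{2\ell t}$. Let $w$ be a uniform payload.

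For MSE, take $\V=\delta_w$, so that $\theta=k^{-\ell}$. Since $\sum_c(f^\V_{j,c})^2\le(f^\V)^2$, we have $\chi_j^\MSE\le1+\chi_0\le e^{2\ell t}$.

For CE, the case $\ell=1$ is trivial. For $\ell\ge2$, take $\V$ uniform on the $k$ payloads $w+(c,\dots,c)$ modulo $k$, so that $\theta=k^{1-\ell}$. Each single column is uniform under $\V$. Hence $\chi_j^\CE$ is an average of $\chi^2$ divergences between laws conditioned on $\sigma_j=c$, and it is at most $e^{2\ell t}$.

In both cases $b\le C\log k$, and \eqref{eq:master} with $u=\kappa=1$ proves $(b)$.

For $(c)$, take $\V=\delta_w$ and $\eta=1/4$. As in the proof of Proposition~\ref{prop:key}, the columns outside the payload contribute at most $Cb^4/m$ to $\E\cE_\CE$. Condition on those noisy columns. By the chain rule, convexity and data processing, the excess CE of a payload column is at most
\[
\sum_s\tilde g_s\,\KL(\nu_s\|\nu)=\bar g\,\ell\log k.
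\]
By \eqref{eq:decay} this integrates to at most $Cb^3/m$. Thus $\E\cE_\CE\le\eps/10$, and \eqref{eq:Q} applies. \qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:rare}}

We use binary payloads $z$ and the condition $z=(1,\dots,1)$. In both constructions $b\le C\log(1/p)$.

\emph{A rare value.} Let $\V=\delta_{(1,1,\dots,1)}$ with probability $\theta=4p/3$, and $\V=\delta_{(0,1,\dots,1)}$ otherwise. Here $q(\sigma_1=1)=q(\cC)$, so the constraint involving $p_*$ holds on the event in Proposition~\ref{prop:key}$(a)$. We have $\chi_0\le2\theta(e^{2t}-1)$ and $\chi_j^\MSE\le2\theta(1+e^{2t})$. Then \eqref{eq:master} with $u=1$ and $\kappa=p$ gives $Q_\MSE^\rare\gtrsim m\eps/p^2$. This settles the case $\ell=1$.

\emph{A rare combination.} Let $\ell\ge2$. Put $\omega=2^{-\ell}p_*$, $\operatorname{sgn}(z)=\prod_j(2z_j-1)$, and
\[
\mu_\pm=\mathrm{Ber}(p_*/4)\otimes\mathrm{Ber}(1/2)^{\otimes(\ell-1)}\pm\frac\omega2\operatorname{sgn}.
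\]
These are probability laws with the same marginals on any $\ell-1$ columns. They satisfy $\mu_+(\cC)=\omega$ and $\mu_-(\cC)=0$. Let $\V=\mu_+$ with probability $\theta=4p/(3\omega)$, and $\V=\mu_-$ otherwise. Then $q(\sigma_1=1)=p_*/4$.

Take densities relative to the law of the noisy all-zero payload. Then $f^\mu=\sum_z\mu(z)\prod_j\lambda_j^{z_j}$, where $\lambda_j$ is the likelihood ratio of the value $1$ to the value $0$ in column $j$. Under the reference law the $\lambda_j$ are independent, with mean $1$ and
\[
\E(\lambda_j-1)^2=\E\big[(\lambda_j-1)^2/\lambda_j\big]=e^{2t}-1.
\]
For $c\in\{0,1\}$ we have
\[
f^{\mu_+}-f^{\mu_-}=\omega\prod_i(\lambda_i-1),\qquad\big|f^{\mu_+}_{j,c}-f^{\mu_-}_{j,c}\big|=\omega\lambda_j^c\prod_{i\ne j}|\lambda_i-1|.
\]
Since $\nu\ge\mu_-/2$ and $\mu_-(0,\dots,0)\ge2^{-\ell}$, we have $f^\nu\ge2^{-\ell-1}$. For each $(j,c)$, choose $z$ with $z_j=c$ and $\operatorname{sgn}(z)=-1$. Then $\mu_-(z)\ge\omega$, so $f^\nu_{j,c}\ge(\omega/2)\prod_i\lambda_i^{z_i}$. Consequently
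\[
\chi_0\le C\theta\omega^2(e^{2t}-1)^\ell,\qquad\chi_j^\CE\le4\theta\omega(e^{2t}-1)^{\ell-1},\qquad\chi_j^\MSE\le C\theta\omega^2e^{2t}(e^{2t}-1)^{\ell-1}.
\]
Apply \eqref{eq:master} with $u=\ell$, taking $\kappa=p$ for CE and $\kappa=pp_*$ for MSE. Since $1/\theta$ is a constant multiple of $p_*/p$, this gives the remaining terms of $\Gamma_\CE$ and $\Gamma_\MSE$. \qed

\subsection{Proof of Corollary~\ref{cor:loss}}

Use the rare-value construction. We have $F|\pi_{j,1}-\hpi_{j,1}|\le2\sum_c|R_{j,c}|$. After integrating over the payload and averaging over the table, the right side is at most $2\bar g\,\E\|\V-\nu\|_1\le8\theta\bar g$. By \eqref{eq:decay}, the mean absolute error, summed over columns and integrated over time, is at most $Cpb^2$. By Proposition~\ref{prop:key}$(c)$, the corresponding squared error is at most $C\eta pb^4$. H\"older's inequality gives $\E\cE\le CA_0\,pb^4\eta^\tau$. Now choose $\eta$ to make this at most $\eps/10$, and apply \eqref{eq:Q}.

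For the last claim, the excess of a smooth Fisher-consistent binary loss is $\int_{\hat x}^x(x-z)w(z)\,dz$, where $w$ is its curvature in the probability. With $z=(1+\tanh u)/2$, the curvature in the logit $u$ is $4z^2(1-z)^2w(z)$. If this equals $e^{-\alpha|u|(1+o(1))}$ and $\tau<\alpha/2-1$, then $w(z)$ is at most a constant times $(z(1-z))^{\tau-1}$. The excess is therefore $O(|x-\hat x|^{1+\tau})$. \qed

\section{Proof of Theorem~\ref{thm:erm}: Equal sample size}\label{app:erm}

\subsection{Cross-entropy}

We adapt the usual Hellinger bound for maximum likelihood to a sum of dependent losses. For $f\in\cF$, let
\[
\mathcal H(f)=\int_0^T\E\sum_{j,c}\big(\sqrt{f_{j,c}}-\sqrt{\pi_{j,c}}\big)^2\,dt.
\]
For one training triple, the inequality of arithmetic and geometric means gives
\[
\E\prod_{j=1}^m\Big(\frac{f_{j,\sigma_j}}{\pi_{j,\sigma_j}}\Big)^{1/(2m)}\le\frac1m\sum_{j=1}^m\E\sqrt{\frac{f_{j,\sigma_j}}{\pi_{j,\sigma_j}}}=1-\frac{\mathcal H(f)}{2mT}.
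\]
If the empirical loss of $f$ is at most that of $\pi$, then the product of the variables on the left over all $n$ triples is at least $1$. This has probability at most $e^{-n\mathcal H(f)/(2mT)}$. Hence, with probability at least $1-\delta$, the minimizer satisfies $\mathcal H\le2mT\log(|\cF|/\delta)/n$. Since $T\ge5L$, this is \eqref{eq:hell} with $\eps\le\Lambda^{-C}/m$. The proof of Theorem~\ref{thm:typ}$(a)$ now applies.

\subsection{Squared loss}

On $m-1$ columns, use the hidden-key table with $\V=\delta_w$, $\theta=1/k$ and $\eta=c_0/(nb^4)$, where $c_0$ is a small constant. If $\eta<\theta$ there is nothing to prove. Let the last column be an independent fair bit $z$, with posterior mean $x$. Define $f^\pm$ to agree with the hard denoiser $\hpi$ on the first $m-1$ columns, and to predict $x\pm\zeta x(1-x)$ on the last. Here $\zeta=c_1\sqrt{T/n}$. Let $\cF=\{\pi,f^+,f^-\}$.

The total empirical loss of $f^\pm$, minus that of $\pi$, equals $S_0\mp4\zeta S_1+2\zeta^2S_2$. Here $S_0$ comes from the first $m-1$ columns, and
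\[
S_1=\sum_{i=1}^n(z_i-x_i)x_i(1-x_i),\qquad S_2=\sum_{i=1}^nx_i^2(1-x_i)^2.
\]
At time $t$ we have $\E[x(1-x)]\le e^{-t/4}$. So $\E S_2\le Cn/T$, and the terms of $S_1$ are bounded and centered, with variance of order $1/T$. Use the Berry--Esseen theorem, with $n\ge CT$, and Markov's inequality. There are absolute constants such that, with probability at least $0.95$,
\[
|S_1|\ge c_2\sqrt{n/T},\qquad S_2\le C_2\,n/T.
\]
Take $c_1=\min(1,c_2/C_2)$. On this event, one of the two signs gains at least $2c_1c_2$ on the last column.

The terms of $S_0$ are $\|\hpi-\pi\|^2-2\langle X-\pi,\hpi-\pi\rangle$. The inner product is centered, and $\|X-\pi\|^2\le2m$. Therefore, given the table,
\[
\E|S_0|\le n\cE_\MSE(\hpi)+\big(8mn\,\cE_\MSE(\hpi)\big)^{1/2}.
\]
If $\cE_\MSE(\hpi)\le c_3/(mn)$ for a small constant $c_3$, then $|S_0|<2c_1c_2$ with probability at least $0.95$. The minimizer is then $f^+$ or $f^-$ with probability at least $0.9$.

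Proposition~\ref{prop:key}$(c)$ gives $\E\cE_\MSE(\hpi)\le Cc_0/(mn)$. For small $c_0$, the bound $\cE_\MSE(\hpi)\le c_3/(mn)$ and the event in Proposition~\ref{prop:key}$(a)$ thus hold together with probability at least $0.8$. Give the sampler the hint $3/(4k)$ and a uniformly chosen condition $\cC$. The probability that the minimizer is $f^+$ or $f^-$ and that the output lies in $\cC\cap\operatorname{supp}q$ is at least
\[
0.8\cdot\frac{3/4-0.1}{5/4}>0.4.
\]
Proposition~\ref{prop:key}$(b)$, applied to each sign, bounds the same probability by $4Q/(\eta k)$. Hence $Q\ge\eta k/10$, which gives $nQ\ge k/(C\log^4k)$. \qed

\end{document}
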